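# Learning Minimax Risk Classifiers in Few Iterations of Constraint Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) with many features can be learned by constraint generation. The convergence theorem of Bondugula, Mazuelas, and Pérez guarantees accuracy $\epsilon\|\mu^*\|_1$ after an unspecified number of iterations. In this paper, we present a randomized algorithm that adds at most $n_{\max}$ violated features per iteration and attains the same accuracy after
$$\tilde O\Big(\min\{\epsilon^{-2/3},\sqrt N\}+\frac{\min\{\epsilon^{-2},N\}}{n_{\max}}\Big)$$
iterations, where $N$ is the number of instance-label pairs. The best earlier bounds we know for constraint generation are $\tilde O(\min\{\epsilon^{-1},N\})$, even for large $n_{\max}$. We also prove lower bounds for binary labels. Up to logarithmic factors, the number of selected features is optimal for every $\epsilon$. For $\epsilon\ge N^{-1/2}$, the number of passes over the features is optimal among all methods with polynomial memory.

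## 1 Introduction

Classification problems in genomics often have a few hundred samples and tens of thousands of features. MRCs (Mazuelas et al., 2023) suit such problems because their coefficients are sparse and their training provides a worst-case error probability. Bondugula et al. (2023) learn them by constraint generation. Each iteration evaluates the constraint violations of all $m$ features at one dual point, adds at most $n_{\max}$ violated features, and solves a small linear program (LP).

Their main theorem states that the worst-case error probabilities $R^k$ satisfy
$$R^*\le R^k\le R^*+\epsilon\|\mu^*\|_1\qquad\text{for all }k\ge k_0, \tag{1}$$
where $R^*$ and $\mu^*$ correspond to the MRC that uses all the features. Neither that theorem nor its extension to large samples (Bondugula et al., 2025) bounds $k_0$.

Bounds can be obtained by adapting other constraint generation methods. Table 1 lists them in terms of the number $N$ of instance-label pairs. A *round* is one evaluation of the violations.

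| Method | Rounds | Features selected |
|---|---|---|
| Entropy regularization (Warmuth et al., 2008) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Cutting planes (Vaidya, 1996; Bertsimas and Vempala, 2004) | $N$ | $N$ |
| Reweighting (Clarkson, 1995) | $N$ | $N^2$ per round |
| Approximate reweighting (Assadi, 2024; Objois and Vladu, 2025) | $\epsilon^{-1}$ | $N/\epsilon$ per round |
| **This paper** | $\min\{\epsilon^{-2/3},\sqrt N\}$ | $\min\{\epsilon^{-2},N\}$ |

*Table 1. Bounds for constraint generation, up to logarithmic factors.*

The exponents $2/3$ and $1/2$ are known for other kinds of methods. Interior-point methods need $\tilde O(\sqrt N)$ passes over the data (Lee and Sidford, 2014; Liu et al., 2023), and matrix games can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products (Karmarkar et al., 2026). These methods compute their steps from weighted sums of all the features.

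The closest result is that of Carmon et al. (2024), which uses the numerical values of all violations at $\tilde O(\epsilon^{-2/3})$ points and samples $\tilde O(\epsilon^{-2})$ features. Our algorithm only needs to know which features are violated. It matches those counts for $\epsilon\ge N^{-1/2}$, improves the second for $\epsilon\ll N^{-1/2}$, and improves both for $\epsilon\ll N^{-3/4}$.

The main contributions are as follows.

- We present a randomized selection rule that can add many features per round and still selects only $\tilde O(\min\{\epsilon^{-2},N\})$ in total.
- We prove (1) with an explicit $k_0$. In particular, $n_{\max}=\lceil\sqrt N\rceil$ gives $k_0=\tilde O(\sqrt N)$, with polylogarithmic dependence on $1/\epsilon$ and $m$.
- We prove that methods with limited memory need $\tilde\Omega(\min\{\epsilon^{-2/3},N^{1/3}\})$ passes, whatever they compute in each pass.

**Notations:** $\|x\|_M=(x^{\mathrm T}Mx)^{1/2}$; $(\cdot)_+$ is the positive part; $H(p)=-\sum_ip_i\log p_i$; $h_{\mathcal K}(g)=\max_{x\in\mathcal K}g^{\mathrm T}x$; and $\tilde O$, $\tilde\Omega$ hide fixed powers of $\log(Nm/(\epsilon\delta))$, where $\delta$ is the failure probability.

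## 2 Preliminaries

This section fixes the setting and recalls the optimization problem that defines MRCs.

### 2.1 Problem formulation

Let $\mathcal X$ be a set of $n$ instances and $\mathcal Y$ a set of at least two labels. Distributions on $\mathcal X\times\mathcal Y$ form the simplex $\Delta\subset\mathbb R^N$, where $N=n|\mathcal Y|$. We identify the $j$-th component of a feature mapping $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$, $m\ge2$, with a vector $\Phi_j\in\mathbb R^N$. The usual choice is $\Phi(x,y)=e_y\otimes\Psi(x)$, but the upper bounds do not require this form.

We assume $\Phi_j\in[-1,1]^N$. Other ranges are covered by rescaling $\epsilon$, which affects the $\tilde O(\sqrt N)$ bound only through logarithms.

### 2.2 Minimax risk classifiers

Given a mean vector $\tau$ and a confidence vector $\lambda\succeq0$, the violation of feature $j$ and the uncertainty set of a feature subset $J$ are
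$$v_j(p)=|\Phi_j^{\mathrm T}p-\tau_j|-\lambda_j,\qquad \mathcal U_J=\{p\in\Delta: v_j(p)\le0\text{ for all }j\in J\}.$$
We assume that the set $\mathcal U$ given by all the features is nonempty, since the learning problem is otherwise unbounded.

The MRC for $\mathcal U_J$ minimizes the largest expected 0-1 loss over $\mathcal U_J$. Its coefficients minimize
$$f(\mu)=1-\tau^{\mathrm T}\mu+\varphi(\mu)+\lambda^{\mathrm T}|\mu|,\qquad \varphi(\mu)=\max_{x,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\mu-1}{|\mathcal C|},$$
over vectors supported on $J$, and the minimum $R_J$ equals the minimax risk (Mazuelas et al., 2023). The value $R_J$ is nonincreasing in $J$. For the full feature set, we write $R^*$ for the minimum and $\mu^*$ for any minimizer.

## 3 Learning MRCs in few iterations

This section presents the algorithm and bounds its numbers of iterations and selected features.

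### 3.1 Dual formulation

Let $A(p)=\sum_x\max_yp(x,y)$ be the accuracy of the Bayes rule for $p$. This function is convex and takes values in $[1/|\mathcal Y|,1]$. The next lemma collects the properties we need. Its first two parts are standard.

**Lemma 1.**

(a) $R_J=1-\min_{p\in\mathcal U_J}A(p)$.

(b) For all $p\in\Delta$ and $\mu\in\mathbb R^m$, we have $1-A(p)\le f(\mu)+\sum_j|\mu_j|v_j(p)$.

(c) If $1/|\mathcal Y|\le\theta\le A(p)$, some $p'\in\Delta$ satisfies $A(p')=\theta$ and $\|p'-p\|_1\le2|\mathcal Y|(A(p)-\theta)$.

*Proof.* Part (a) is the minimax theorem.

For (b), the definition of $\varphi$ gives $\sum_y(\Phi(x,y)^{\mathrm T}\mu-\varphi(\mu))_+\le1$ for each $x$. Hence $\sum_j\mu_j\Phi_j^{\mathrm T}p-\varphi(\mu)\le A(p)$. The claim follows from $\mu_j\Phi_j^{\mathrm T}p\ge\mu_j\tau_j-|\mu_j|(\lambda_j+v_j(p))$.

For (c), let $u(x,y)=\sum_{y'}p(x,y')/|\mathcal Y|$. Along the segment from $p$ to $u$, the function $A$ decreases linearly to $1/|\mathcal Y|$. Moreover,
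$$\|p-u\|_1=2\sum_{x,y}(u(x,y)-p(x,y))_+\le2\sum_{x,y}\big(\max_{y'}p(x,y')-p(x,y)\big)=2|\mathcal Y|\Big(A(p)-\frac1{|\mathcal Y|}\Big).$$
We can therefore take $p'$ on this segment. ∎

### 3.2 Algorithm for efficient learning

Fix $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C$, and set
$$\eta=\epsilon/8,\qquad L=\big\lceil C\log\big(Nm/(\epsilon\delta)\big)\big\rceil.$$
Feature $j$ has two *slack functions* $s(p)=\lambda_j+\eta\pm(\Phi_j^{\mathrm T}p-\tau_j)$. Each has the form $s(p)=b-a^{\mathrm T}p$ with $a\in[-1,1]^N$. A point $q\in\mathbb R^N$ *violates* $j$ if $v_j(q)>2\eta$, that is, if one of these functions has $s(q)<-\eta$.

Algorithm 1 performs a bisection on the value of $A$. Each stage maintains a convex set $\mathcal K$ and evaluates the violations near a center of this set.

**Algorithm 1.** Start with $J=\emptyset$, counters $t_j=0$, and $[\theta_-,\theta_+]=[1/|\mathcal Y|,1]$. Perform $L$ stages of the following form.

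1.  Set $\theta=(\theta_-+\theta_+)/2$, $\mathcal K=\{p\in\Delta:A(p)\le\theta\}$, and $M=I$.
2.  While $1-R_J\le\theta$, repeat the following round, at most $T$ times.
    - **Cut.** While a slack function $s$ of a feature in $J$ is *flagged*, replace $\mathcal K$ by $\mathcal K\cap\{s\ge0\}$ and update the center.
    - **Select.** Form the *query* $q$. For each $j\notin J$ violated by $q$, increase $t_j$ by one and add $j$ to $J$ independently with probability $\min\{1,2^{t_j}/m\}$.
    - **Solve.** Compute the MRC for $J$ and its value $R_J$.
3.  If $1-R_J>\theta$, set $\theta_-=\theta$. Otherwise, set $\theta_+=\theta$.

The center $c$, the flags, the query, and $T$ are given by one of two rules. Both need only an approximation $\hat c\in\mathcal K$ of $c$.

**Entropic rule, used for $\epsilon\ge N^{-3/4}$.** The center is the mean of the density proportional to $e^{NH(p)}$ on $\mathcal K$, and we require $\|\hat c-c\|_1\le\eta/2$. A slack function is flagged if $s(\hat c)<-\eta$. The query is $q=\hat c$. We take $T=2LB$ with $B=\lceil(2L/\eta^2)^{1/3}\rceil$.

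**Steiner rule, used for $\epsilon<N^{-3/4}$.** The center is the Steiner point
$$c=\mathbb E\,\arg\max_{x\in\mathcal K}G^{\mathrm T}x,\qquad G\sim\mathcal N(0,M),$$
and we require $\|\hat c-c\|_M\le1$. Write $\sigma(s)=\|a\|_{M^{-1}}$. A slack function is flagged if $s(\hat c)+\eta<\sigma(s)$. A cut with $s$ also performs the update
$$M\leftarrow M+\frac{aa^{\mathrm T}}{2L\,\sigma(s)^2}. \tag{2}$$
The query is drawn from $\mathcal N(\hat c,M^{-1}/L)$ and need not be a distribution. We take $T=2L^2B$ with $B=\lceil5L\sqrt N\rceil$.

Cuts occur only when $1-R_J\le\theta$. By Lemma 1(a), at any such time there is $p^\circ\in\Delta$ with
$$A(p^\circ)\le\theta,\qquad s(p^\circ)\ge\eta\ \text{ for all slack functions of features in }J. \tag{3}$$
In particular, $\mathcal K$ never becomes empty.

### 3.3 Randomized feature selection

The selection step doubles the chance of a feature each time it is violated, as in the reweighting method of Clarkson (1995). Consequently, no counter exceeds $\lceil\log_2m\rceil<L$.

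The approximations $\hat c$ may be randomized. We require that they depend only on their own random bits and on the *transcript*, which is the ordered list of past cuts, queries, and stage outcomes. Let $\mathcal E$ be the event that no query violates a feature already in $J$. The following result bounds the size of $J$ by a compression argument in the style of Littlestone and Warmuth (1986).

**Theorem 1.** If each stage makes at most $Q$ cuts, the final set $J$ satisfies
$$\mathbb P\{\mathcal E\text{ and }|J|>10L^2(Q+T)\}\le\delta/3.$$

*Proof.* Draw in advance independent Bernoulli variables $\xi_{j,r}$ with means $\pi_r=\min\{1,2^r/m\}$. The variable $\xi_{j,r}$ decides whether $j$ is selected when its counter reaches $r$. Condition on all the other random bits.

The transcript is then determined by a word of length $L(Q+T+1)$ over $2m+4$ symbols. These stand for the $2m$ possible cuts, a query, the two stage outcomes, and padding. Each word determines the queries, and hence the number $r_j$ of queries that violate $j$.

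If a given word occurs and $\mathcal E$ holds, then $\xi_{j,r}=0$ for all $r<r_j$, and $|J|=\sum_{j:r_j\ge1}\xi_{j,r_j}$. The contribution of that word to $\mathbb E[\mathbf 1_{\mathcal E}(3/2)^{|J|}]$ is therefore at most
$$\prod_{j:r_j\ge1}\Big[\Big(1+\frac{\pi_{r_j}}2\Big)\prod_{r<r_j}(1-\pi_r)\Big].$$
A factor with $r_j\ge2$ is at most one, because $\pi_{r_j}\le2\pi_{r_j-1}$. A factor with $r_j=1$ is at most $1+1/m$. Thus the product is at most $e$.

Since $\log(2m+4)\le L$, summing over words gives $\mathbb E[\mathbf 1_{\mathcal E}(3/2)^{|J|}]\le\exp(1+L^2(Q+T+1))$. Markov's inequality bounds the stated probability by $e^{-L}\le\delta/3$. ∎

### 3.4 Computational complexity

A round that selects $r$ features is counted as $\max\{1,\lceil r/n_{\max}\rceil\}$ iterations, each adding at most $n_{\max}$ of them. We denote by $R^k$ the value $R_J$ after iteration $k$, and keep it constant after termination.

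Each round requires one matrix-vector product, at cost $O(Nm)$. All other computations involve only selected features. The entropic center can be approximated in polynomial time by log-concave sampling (Lovász and Vempala, 2007). The Steiner point can be approximated by averaging $\tilde O(N^2)$ LP solutions, since the $M$-diameter of $\mathcal K$ is at most $6NL^2$ (see the proof of Theorem 3). The analysis assumes that the tolerances for $\hat c$ are met, and any probability of missing them is added to $\delta$.

These steps are heavier than the single LP per iteration of Bondugula et al. (2023). Our results concern the numbers of iterations and features, and we do not claim a faster running time.

### 3.5 Theoretical analysis of the algorithm

We show that a stage lasting $T$ rounds has a nearly feasible combination of centers. Each feature is violated in few rounds, and averaging on this basis alone gives the $\epsilon^{-1}$ bound in Table 1. The improvement comes from the slow movement of the centers, which also makes the violations small.

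**Theorem 2.** Under the entropic rule, $\mathcal E$ always holds and each stage makes at most $Q=512L\min\{\epsilon^{-2},N\}$ cuts. If a stage lasts $T$ rounds, there is $\bar p\in\Delta$ with
$$A(\bar p)\le\theta,\qquad \max_jv_j(\bar p)\le\epsilon/2. \tag{4}$$

*Proof.* The event $\mathcal E$ holds because no slack function of $J$ is flagged when a query is made.

Let $\mathcal K_0$ be the initial set of the stage. It has nonempty interior in $\Delta$, since $\theta>1/|\mathcal Y|$. Let $\nu$ be the probability measure on $\mathcal K_0$ with density proportional to $e^{NH}$, and define $\Gamma(\mathcal K)=-\log\nu(\mathcal K)$. By (3), $\mathcal K$ contains $p^\circ+(\eta/2)(\mathcal K_0-p^\circ)$. As $0\le H\le\log N$, it follows that
$$0\le\Gamma(\mathcal K)\le N\log(2N/\eta)\le NL. \tag{5}$$

We next show that sets $\mathcal K'\subseteq\mathcal K$ with centers $c'$ and $c$ satisfy
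$$\|c'-c\|_1^2\le\frac2N\big(\Gamma(\mathcal K')-\Gamma(\mathcal K)\big). \tag{6}$$
For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}(a^{\mathrm T}p)\le\mathbb E\,a^{\mathrm T}(\nabla^2V)^{-1}a$. We apply it in the affine hull of $\Delta$ with $a\in[-1,1]^N$.

The second derivative of $-NH$ in direction $d$ is $N\sum_id_i^2/p_i\ge N\|d\|_1^2\ge N(a^{\mathrm T}d)^2$. Hence $a^{\mathrm T}p$ has variance at most $1/N$ under every exponential tilt of $\nu(\cdot\mid\mathcal K)$. Integrating twice in the tilt parameter $t$ gives
$$\log\mathbb E_\nu\big[e^{ta^{\mathrm T}(p-c)}\mid\mathcal K\big]\le t^2/(2N).$$
By restriction to $\mathcal K'$ and Jensen's inequality, the left side is at least $ta^{\mathrm T}(c'-c)-\Gamma(\mathcal K')+\Gamma(\mathcal K)$. Taking $a=\operatorname{sign}(c'-c)$ and $t=N\|c'-c\|_1$ proves (6).

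At a cut, $s(c)<-\eta/2$ and $s(c')\ge0$, so $\Gamma$ increases by at least $N\epsilon^2/512$. The cut also removes a half-space containing the mean. Under a log-concave measure, such a half-space has probability at least $1/e$ (Lovász and Vempala, 2007), so $\Gamma$ also increases by at least $1/3$. Together with (5), these two facts bound the number of cuts.

Now divide the $T$ rounds into $2B$ blocks of $L$ consecutive rounds. By (5), we can keep $B$ blocks within each of which $\Gamma$ increases by at most $NL/B$. By (6), the centers at the queries of a kept block lie within $\ell_1$ distance $\sqrt{2L/B}$ of each other. Let $\bar p\in\mathcal K_0$ be the average of these $BL$ centers.

Fix a slack function $s$. In rounds where its feature is not violated, $s(c)\ge-3\eta/2$. There are fewer than $L$ other rounds, so each block contains a round without a violation. Thus $s(c)\ge-3\eta/2-\sqrt{2L/B}$ throughout the kept blocks, and
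$$s(\bar p)\ge-\frac{3\eta}2-\frac L{BL}\sqrt{\frac{2L}B}\ge-\frac{5\eta}2.$$
Therefore, $v_j(\bar p)\le7\eta/2<\epsilon/2$ for every $j$. ∎

The analysis of the Steiner rule uses the Gaussian width $w=\mathbb E\,h_{\mathcal K}(G)$, $G\sim\mathcal N(0,M)$. For a fixed metric, Bubeck et al. (2020) bound the movement of Steiner points of nested sets by the decrease in width. Update (2) is a space dilation in the sense of Shor (1970), and it increases the width. The next lemma shows that the accompanying cut pays for this increase, up to a constant.

**Lemma 2.** Suppose that $\mathcal K$ has $M$-diameter $D\le6NL^2$. Consider a cut with a flagged slack function, followed by (2), that changes $(c,w)$ to $(c'',w'')$. Then, with $M$ the matrix before the update,
$$w''\le w+1,\qquad \|c''-c\|_M\le2\sqrt L\,(w-w'')+4.$$

*Proof.* After the change of variables $x\mapsto M^{1/2}x$ and a rescaling of $s$, we may assume $M=I$ and $\|a\|_2=1$. The flag and the tolerance for $\hat c$ give $s(c)\le2$.

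Let $Z\sim\mathcal N(0,I)$, $\beta=\sqrt L$, and $\zeta=\mathbb E[\gamma^2\mathbf 1\{|\gamma|>\beta\}]$ for a standard normal $\gamma$. By Cauchy–Schwarz, $\zeta\le3e^{-L/4}$. For large $C$, this implies $(D+2)\zeta\le1/3$.

Every nonnegative $D$-Lipschitz function $F$ satisfies
$$\|\mathbb E\nabla F(Z)\|_2\le\beta\,\mathbb EF(Z)+1/3. \tag{7}$$
To see this, fix a unit vector $u$ and let $\bar F(t)=\mathbb E[F(Z)\mid u^{\mathrm T}Z=t]$, which is also nonnegative and $D$-Lipschitz. Gaussian integration by parts and the symmetry of $\gamma$ give
$$u^{\mathrm T}\mathbb E\nabla F(Z)=\mathbb E\big[\gamma\bar F(\gamma)\mathbf 1\{|\gamma|\le\beta\}\big]+\mathbb E\big[\gamma(\bar F(\gamma)-\bar F(0))\mathbf 1\{|\gamma|>\beta\}\big]\le\beta\,\mathbb EF(Z)+D\zeta.$$

Let $\mathcal K'=\mathcal K\cap\{s\ge0\}$ and $\tilde h(g)=\mathbb E_\gamma\,h_{\mathcal K'}(g+\gamma a/\sqrt{2L})$. Then $c=\mathbb E\nabla h_{\mathcal K}(Z)$, $c''=\mathbb E\nabla\tilde h(Z)$, and $w''=\mathbb E\tilde h(Z)$.

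The functions $h_{\mathcal K}-h_{\mathcal K'}$ and $\tilde h-h_{\mathcal K'}$ are nonnegative, the second by Jensen's inequality. Both are $D$-Lipschitz because their gradients lie in $\mathcal K-\mathcal K$. Denote their expectations by $w_-$ and $w_+$, so that $w-w''=w_--w_+$. Applying (7) to both gives
$$r:=\|c''-c\|_2\le\beta(w_-+w_+)+2/3. \tag{8}$$

It remains to bound $w_+$. Set $\gamma=a^{\mathrm T}Z$ and $\kappa=\sqrt{1+1/(2L)}-1\le1/(4\beta^2)$. The vector $Z'=Z+\kappa\gamma a$ has the updated covariance. Let $X$ maximize $Z'^{\mathrm T}x$ over $\mathcal K'$. Then $\mathbb EX=c''$, and hence
$$0\le s(X)\le D+2,\qquad \mathbb E\,s(X)\le2+r.$$
Since $h_{\mathcal K'}(Z')-h_{\mathcal K'}(Z)\le\kappa\gamma\,a^{\mathrm T}X$ and $\mathbb E\gamma=0$, we obtain
$$w_+\le-\kappa\,\mathbb E[\gamma\,s(X)]\le\kappa\big(\beta(2+r)+(D+2)\zeta\big)\le\frac{3+\beta(w_-+w_+)}{4\beta},$$
where the last step uses (8).

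Thus $w_+\le w_-/3+1/\beta$, which gives $w''\le w+1$. It also gives $w_-+w_+\le2(w_--w_+)+3/\beta$. Substituting this into (8) completes the proof. ∎

The matrix $M$ only grows within a stage, so slack observed in early rounds can compensate for later violations. The following theorem combines this property with Lemma 2.

**Theorem 3.** Under the Steiner rule, each stage makes fewer than $Q=NL^2$ cuts. With probability at least $1-2\delta/3$, the event $\mathcal E$ holds and every stage that lasts $T$ rounds admits $\bar p\in\Delta$ satisfying (4).

*Proof.* *Number of cuts.* Initially, $w\le\sqrt{2\log N}\le\sqrt L$. Comparison with a segment contained in $\mathcal K$ shows that $D\le\sqrt{2\pi}\,w$. By induction with Lemma 2, we have $w\le2Q$ and $D\le6Q$ during the first $Q$ cuts.

At each of these cuts, (3) and the flag give
$$0\le s(p^\circ)\le s(\hat c)+(D+1)\sigma(s)<(D+2)\sigma(s)-\eta,$$
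so $\sigma(s)>\eta/(8Q)$. Hence (2) increases the trace of $M$ by at most $64NQ^2/\eta^2$, while it multiplies the determinant by $1+1/(2L)$. After $Q$ cuts, the inequality $\det M\le(\operatorname{tr}M/N)^N$ would give
$$NL/3\le Q\log\big(1+1/(2L)\big)\le N\log(1+64Q^3/\eta^2).$$
This is false for large $C$, because the last logarithm is $O(\log(NL/\epsilon))$.

Summing the second inequality of Lemma 2 now bounds the total movement in a stage:
$$\sum_{\text{cuts}}\|c''-c\|_M\le2L+4Q\le6Q. \tag{9}$$

*Random queries.* If $s$ is not flagged, then $s(q)<-\eta$ has conditional probability at most $e^{-L/2}$. Therefore, $\mathbb P(\mathcal E^{\mathrm c})\le2mLTe^{-L/2}\le\delta/3$.

Call a round *good* for a slack function $s$ if, at the time of the query,
$$s(\hat c)+\eta\ge\sigma(s)/\sqrt L,$$
and *bad* otherwise. In a bad round, the feature of $s$ is outside $J$, since $s$ would otherwise have been flagged. Its counter then increases with conditional probability at least $\mathbb P\{\gamma\ge1\}>1/7$.

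A counter increases at most $\lceil\log_2m\rceil$ times. The probability that $s$ has $L$ or more bad rounds is therefore at most
$$\mathbb P\{\operatorname{Bin}(L,1/7)\le\lceil\log_2m\rceil\}\le2m(13/14)^L.$$
By a union bound, with probability at least $1-\delta/3$ all $2m$ slack functions have fewer than $L$ bad rounds. We assume this from now on.

*Averaging.* Divide the $T$ rounds into $2LB$ blocks of $L$ consecutive rounds. By (9), we can keep $LB$ blocks within each of which the movement is at most $6Q/(LB)$. Group the kept blocks, in chronological order, into $L$ epochs of $B$ blocks. Let $\bar p$ be the weighted average of their points $\hat c$, with weight $2^i$ for each round of epoch $i$. By convexity, $A(\bar p)\le\theta$.

Fix a slack function $s$, and let $\sigma_i$ be the value of $\sigma(s)$ at the first query of epoch $i$. Set $\rho=6Q/(LB)+2$. Since $\sigma(s)$ is nonincreasing, $s(\hat c)$ varies by at most $\rho\sigma_i$ within a block of epoch $i$. Each block contains a good round, so every bad round of epoch $i$ satisfies $s(\hat c)+\eta\ge-\rho\sigma_i$.

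Consider the weighted sum of the values $s(\hat c)+\eta$. For $i\ge2$, the bad rounds of epoch $i$ contribute at least $-2^iL\rho\sigma_i$. Epoch $i-1$ has at least $(B-1)L$ good rounds, which contribute at least $2^{i-1}(B-1)\sqrt L\,\sigma_i$. These two contributions have a nonnegative sum, because
$$2\sqrt L\,\rho=\frac{12NL^{3/2}}B+4\sqrt L\le7\sqrt{NL}\le B-1.$$

The only remaining negative terms belong to epoch 1. That epoch carries a fraction $1/(2^L-1)$ of the weight, and $s\ge-2$ on $\Delta$ because $\mathcal U\ne\emptyset$. Hence $s(\bar p)+\eta\ge-2/(2^L-1)\ge-\eta$. It follows that $v_j(\bar p)\le3\eta<\epsilon/2$ for every $j$. ∎

We can now prove the main result.

**Theorem 4.** Let $\epsilon,\delta\in(0,1)$ and $n_{\max}\ge1$. The sequence $R^k$ produced by Algorithm 1 is nonincreasing. With probability at least $1-\delta$, the algorithm selects $O(L^5\min\{\epsilon^{-2},N\})$ features and terminates after
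$$k_0=O\Big(L^4\min\{\epsilon^{-2/3},\sqrt N\}+\frac{L^5\min\{\epsilon^{-2},N\}}{n_{\max}}\Big)$$
iterations, and for all $k\ge k_0$,
$$R^*\le R^k\le\min_\mu\{f(\mu)+\epsilon\|\mu\|_1\}\le R^*+\epsilon\|\mu^*\|_1.$$
The implied constants are absolute.

*Proof.* Monotonicity and the first inequality hold because $J$ only grows. With probability at least $1-\delta$, the conclusions of Theorem 2 or 3 hold and, by Theorem 1, $|J|\le10L^2(Q+T)$. The number of iterations is at most $LT+|J|/n_{\max}$. Substituting the values of $Q$ and $T$ for each rule gives the stated bounds.

The bisection preserves two properties. First, $\theta_-\le1-R_J$. Second, some $\bar p\in\Delta$ has $A(\bar p)\le\theta_+$ and $\max_jv_j(\bar p)\le\epsilon/2$. The second property holds initially for any $\bar p\in\mathcal U$. It is preserved by (4), since $\theta_+$ changes only after a stage of $T$ rounds.

At termination, $\theta_+-\theta_-\le2^{-L}\le\epsilon/(4|\mathcal Y|)$. By Lemma 1(c), there is $p'\in\Delta$ with $A(p')\le\theta_-$ and $\|p'-\bar p\|_1\le\epsilon/2$. Thus $\max_jv_j(p')\le\epsilon$, and Lemma 1(b) gives
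$$R_J\le1-A(p')\le f(\mu)+\epsilon\|\mu\|_1\qquad\text{for every }\mu.\qquad∎$$

Theorem 4 shows that the iteration bound decreases in proportion to $1/n_{\max}$ until it reaches $\tilde O(\min\{\epsilon^{-2/3},\sqrt N\})$.

It also gives a relative guarantee. If $\tau$ is the empirical mean of samples in $\mathcal X\times\mathcal Y$, Lemma 1(b) at the empirical distribution yields $\lambda^{\mathrm T}|\mu^*|\le R^*$. Suppose that every $\lambda_j$ is at least a constant multiple of $n^{-1/2}$. Then any fixed relative accuracy in $R^*$ is reached in $\tilde O(n^{1/3})$ iterations with $n_{\max}=\lceil n^{2/3}\rceil$.

## 4 Lower bounds

This section shows that neither term of Theorem 4 can be improved by more than logarithmic factors when $\epsilon\ge N^{-1/2}$. All the instances have binary labels and come from the following construction.

**Lemma 3.** Given $g_1,\dots,g_d:\mathcal X\to[-2,2]$, let $\Psi_i=(6+g_i)/8$ and $\Phi(x,y)=e_y\otimes\Psi(x)$. Set $\tau=0$, with $\lambda_j=2$ for the features of label 1 and $\lambda_j=1/4$ for those of label 2. Then $\|\mu^*\|_1\le2$. If the label-2 features in $J$ correspond to an index set $I\ne\emptyset$, then
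$$R_J=\frac2{6+V_I},\qquad V_I=\min_q\max_{i\in I}\mathbb E_qg_i,$$
where $q$ ranges over distributions on $\mathcal X$.

*Proof.* The label-1 constraints always hold. Suppose that $p$ gives mass $\alpha$ to label 2, with conditional distribution $q$. Its constraints amount to $\alpha\le2/(6+\max_{i\in I}\mathbb E_qg_i)$, and this bound is at most $1/2$. We have $1-A(p)\le\alpha$, with equality when label 1 also has conditional distribution $q$. Lemma 1(a) gives the formula.

For $p$ concentrated on label 1, Lemma 1(b) gives $0\le R^*-\|\mu^*\|_1/4$, and $R^*\le1/2$. ∎

In particular, values of $V_I$ that differ by more than $64\epsilon$ give risks that differ by more than $2\epsilon\ge\epsilon\|\mu^*\|_1$.

A *$k$-pass method with memory $S$* reads the list of features $k$ times and keeps at most $S$ bits between consecutive features. Its computation and its access to a fixed random string are unrestricted. On the instances below, Algorithm 1 is such a method with $\tilde O(n^2)$ memory, because its counters can be recomputed from the transcript.

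**Theorem 5.** There is an absolute constant $c>0$ with the following properties. Let $|\mathcal Y|=2$ and $\epsilon\in(0,1)$, let $m\ge n$ be even, and put $\Lambda=\min\{\epsilon^{-2},n\}$.

(a) Suppose that a $k$-pass method with memory $m/n$ outputs, on every instance, a number in $[R^*,R^*+\epsilon\|\mu^*\|_1]$ with probability at least $3/4$. Then $k\ge\lfloor c(\Lambda/\log m)^{1/3}\rfloor$.

(b) On some instance, every $J$ with $R_J\le R^*+\epsilon\|\mu^*\|_1$ has at least $\lfloor c\Lambda\rfloor$ features.

*Proof.* Both parts use instances $(e,\pm)$, $1\le e\le D$, and functions satisfying $\phi(e,-)=-\phi(e,+)$. Instances and functions are duplicated as needed to reach the sizes $n$ and $m$.

(a) In pointer chasing, Alice and Bob each hold a map from $\{1,\dots,U\}$ to itself. Let $\psi_r$ be Alice's map for odd $r$ and Bob's for even $r$, and set $u_0=1$ and $u_r=\psi_r(u_{r-1})$. Any public-coin protocol that finds the parity of $u_t$ with error at most $1/3$, using fewer than $t$ messages, communicates at least $c_0U/t-t\log_2U$ bits, for an absolute $c_0>0$ (Yehudayoff, 2020).

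Take $t=\lfloor2c(\Lambda/\log m)^{1/3}\rfloor$. We may assume $t\ge2$, since the claim is otherwise trivial. Let $U=\lfloor m/(4t)\rfloor$, $D=\lfloor n/2\rfloor$, and $h=(2(t+1)\log(40m))^{-1/2}$.

Using the public coins, draw independent signs $\phi_{r,u}(e,+)$ for $0\le r\le t$ and $1\le u\le U$. Apply Lemma 3 to the following functions, of which there are at most $m/2$:
$$h-\phi_{0,1},\qquad \phi_{r-1,u}-\phi_{r,\psi_r(u)}\quad(1\le r\le t,\ 1\le u\le U),\qquad \phi_{t,u}\quad(u\text{ odd}).$$
Each function is known to at least one player. Let $V$ be the value $V_I$ for the full list.

If $u_t$ is odd, the $t+2$ functions along the path sum to $h$. Hence $V\ge h/(t+2)$.

If $u_t$ is even, define
$$q(x)=\frac1{2D}\Big(1+h\sum_{r=0}^t\phi_{r,u_r}(x)\Big).$$
These values sum to one. Each difference $\sum_xq(x)\phi_{r,u}(x)-h\mathbf 1\{u=u_r\}$ equals $h/D$ times a sum of at most $(t+1)D$ independent signs. We apply Hoeffding's inequality and a union bound over at most $m$ events. With probability at least $19/20$, the vector $q$ is nonnegative and all these differences have magnitude at most $D^{-1/2}$. In that case, $V\le2D^{-1/2}$.

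For small $c$, we have $h/(t+2)>2D^{-1/2}+64\epsilon$. The output of the method therefore determines the parity of $u_t$ with error at most $1/4+1/20<1/3$.

With Alice's features listed first, the players can simulate $k$ passes and announce the answer in $2k$ messages. If $2k<t$, they communicate at most $tm/n$ bits. This is impossible for small $c$, because
$$\frac{c_0U}t-t\log_2U\ge t\Big(\frac{c_0m}{8t^3}-\log_2m\Big)\ge\frac{tm\log m}n\Big(\frac{c_0}{64c^3}-2\Big)>\frac{tm}n.$$
Thus $k\ge t/2$, which proves (a).

(b) Let $D$ be the largest power of two not exceeding $\min\{n/2,(128\epsilon)^{-2}\}$. For small $c$, the claim is trivial unless $D\ge2$. Let $W$ be a $D\times D$ Hadamard matrix, and set $\phi_i(e,+)=W_{ie}$ and $g_i=\phi_i-D^{-1}\sum_l\phi_l$. The functions $g_i$ sum to zero and have zero mean under the uniform distribution, so the full list has $V=0$.

For $0<|I|\le D/2$, set $z_i=-D^{-1/2}$ on $I$ and $z_i=D^{-1/2}$ elsewhere. Since $\|W^{-1}z\|_1\le\sqrt D\|W^{-1}z\|_2=1$, some distribution $q$ has $\mathbb E_q\phi_i=z_i$ for all $i$. As $\sum_iz_i\ge0$, this gives $V_I\le-D^{-1/2}\le-128\epsilon$. By Lemma 3 and the monotonicity of $R_J$, more than $D/2$ features are needed. ∎

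Part (a) applies to any polynomial memory bound once $m$ is a sufficiently large power of $n$. Its chain of differences resembles those in the oracle lower bounds of Carmon et al. (2021) and Kornowski and Shamir (2025). Here the method sees every entry of every feature in each pass. Communication arguments were previously used for low-dimensional streaming LPs by Assadi et al. (2019). Part (b) transfers to MRCs a known type of support bound (Klein and Young, 2015; Grønlund et al., 2019), using Hadamard matrices as in Nie et al. (2013).

## 5 Conclusion

We presented a constraint generation algorithm for MRCs that attains the accuracy guarantee of Bondugula et al. (2023) in $\tilde O(\min\{\epsilon^{-2/3},\sqrt N\})$ rounds, with a nearly optimal number of selected features. For binary labels and $\epsilon\ge N^{-1/2}$, no method with polynomial memory can improve the number of passes by more than logarithmic factors. For smaller $\epsilon$, a gap remains between the lower bound $\tilde\Omega(N^{1/3})$ and the upper bound $\tilde O(\sqrt N)$. The lower bounds use constant confidence vectors, and we have not proved them for confidence vectors given by sample standard deviations.
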